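# Semi-online Scheduling with Proportional Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-lookahead model of Dwibedy and Mohanty, an algorithm minimizing the makespan on $m$ identical machines sees the next $k$ jobs. Tiny jobs can fill any window of fixed length, so we ask what a window of $k=\lfloor\alpha n\rfloor$ out of $n$ jobs is worth. For fixed $m$ and $0<\alpha<1$, we show that the best deterministic competitive ratio converges, as $n\to\infty$, to a limit that depends on $\alpha$ only through $\lceil1/\alpha\rceil$. Our main result is a $\frac{13}{8}$-competitive algorithm, with unrestricted running time, for $\alpha\ge\frac12$ and every $m$. The limit is at least $\frac53$ when $\alpha<\frac12$ and $m\ge3$, and at least $\frac{23}{15}$ for every $\alpha<1$ when $m\ge137$. We determine the limit exactly for two and three machines, and for every $m$ when preemption is allowed.

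**Keywords:** Batches, Identical Machines, Lookahead, Makespan, Preemption, Semi-online Scheduling.

## 1 Introduction

In the $m$-machine scheduling problem, $n$ jobs are distributed over $m$ identical machines so as to minimize the largest load, called the *makespan*. An offline algorithm reads the whole list first. An online algorithm must place each job for good before it reads the next.

**Lookahead Model.** Dwibedy and Mohanty [5] proposed a model between these extremes. When job $J_i$ is placed, the processing times $p_i,\dots,p_{i+k}$ are known, where $1\le k<n$. They asked how large $k$ must be to improve on the optimal online ratios for two and three machines.

**Competitive Analysis.** An algorithm has *competitive ratio (CR)* at most $\rho$ if $C_{ALG}(\sigma)\le\rho\, C_{OPT}(\sigma)$ for every list $\sigma$. Running time is not restricted. Our lower bounds can be scaled, so they also hold if an additive constant is allowed.

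**Related Work.** Graham's list scheduling has CR $2-\frac1m$ [11], which is optimal for $m=2,3$ [8]. For general $m$, Fleischer and Wahl [10] achieve $1.9201$, and Xiao and Tan [14] prove a lower bound of $1.887111$ at $m=8192$. A reordering buffer of size $\Theta(m)$ lowers the CR to about $1.466$ for large $m$ [7], as does limited migration [2]. Zheng et al. [16] study advance knowledge of an initial segment of the list on two machines.

The closest work is by Zhang, Cai and Wong [15], who let the jobs arrive in two groups. They prove a lower bound of $\frac32$, give optimal algorithms for special cases, and propose a general heuristic. We could not consult their full text, and the two-group bounds for $m\le3$ used in Section 3 may be among their cases. We know of no earlier two-group lower bound above $\frac32$, and no upper bound below $\frac53$ valid for all $m$.

With preemption, the optimal online CR is $1/(1-(1-1/m)^m)$ [3]. Ebenlendr and Sgall [6] give a general method for semi-online preemptive problems. For fractional matching in $B$ batches, Feng and Niazadeh [9] obtain the optimal ratio $1-(1-1/B)^B$, whose reciprocal appears in Section 5.

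**Research Motivation.** Padding is a standard way to defeat a fixed lookahead, and it motivated the strong lookahead of Albers [1] for paging. It is observed in [5] that jobs of size zero have this effect, and they are excluded there. However, tiny positive jobs do the same. On $\langle1,\varepsilon,1,\varepsilon,2\rangle$, algorithm 2-$LA_1$ of [5] has makespan $3$, while the optimum is $2+\varepsilon$. Theorem 2 shows that no algorithm attains the upper bounds $\frac43$ and $\frac{16}{11}$ announced in [5] for $k=1$.

A useful window must therefore grow with the list. We ask: *what CR is possible when the algorithm sees a fixed fraction of the list ahead?*

**Our Contribution.** For $0<\alpha<1$, let $L_m(\alpha)$ be the limit, as $n\to\infty$, of the best deterministic non-preemptive CR with $k=\lfloor\alpha n\rfloor$. We show that it exists and is a step function of $\alpha$, with the following values.

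| Machines | $0<\alpha<\frac12$ | $\frac12\le\alpha<1$ |
|---|---|---|
| $m=2$ | $3/2$ | $3/2$ |
| $m=3$ | $5/3$ | $3/2$ |
| $m\ge4$ | at least $1+1/\sqrt2$ | at most $13/8$; at least $23/15$ if $m\ge137$ |

Thus the CR jumps at $\alpha=\frac12$ for every $m\ge3$. The lower bounds for $\alpha<\frac12$ use the lists of [8]. The bounds $\frac{13}{8}$ and $\frac{23}{15}$ are our main results. With preemption we find every step exactly, for all $m$.

## 2 Preliminaries

### 2.1 The Lookahead Problem ($P_m\,|\,LA_k\,|\,C_{max}$)

All processing times, also called *sizes*, are positive. Algorithms are deterministic and non-preemptive until Section 5. Let $R_m(n,k)$ be the infimum of the CRs achievable with $k$-lookahead on lists of exactly $n$ jobs, where $n$ is known.

The rule *LPT* takes a set of jobs in non-increasing order of size and puts each on a currently least loaded machine.

### 2.2 Lookahead and Batches

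In the *$B$-batch problem*, an adversary presents at most $B$ finite sets of jobs. The algorithm sees each set in full and assigns it before learning whether another follows. Let $\beta_m(B)$ be the infimum of the achievable CRs.

**Lemma 1.**

*(a) If $n\le B(k+1)$, then $R_m(n,k)\le\beta_m(B)$.*

*(b) If an adversary forces ratio at least $\rho$ with at most $B$ batches and at most $n_0$ jobs, then $R_m(n,k)\ge\rho$ whenever $n\ge(B-1)k+n_0$.*

*Proof.* (a) Cut the list into blocks of $k+1$ jobs, the last possibly shorter. Each block is visible when its first job arrives, so it can be treated as a batch.

(b) Follow the adversary's strategy, and insert $k$ jobs of size $\varepsilon$ after each of the first $B-1$ batches. Every batch is then assigned before any job of the next is visible. When the strategy stops, fill the list to length $n$ with jobs of size $\varepsilon$. The optimum grows by at most $n\varepsilon$. The strategy has finitely many plays, so we may let $\varepsilon\to0$. ∎

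**Theorem 1.** *For every $m\ge2$ and $0<\alpha<1$,*
$$L_m(\alpha)=\lim_{n\to\infty}R_m(n,\lfloor\alpha n\rfloor)=\beta_m(\lceil1/\alpha\rceil).$$

*Proof.* Put $B=\lceil1/\alpha\rceil$ and $k=\lfloor\alpha n\rfloor$. Then $n\le B(k+1)$, so Lemma 1(a) applies.

Let $\rho<\beta_m(B)$. By backward induction over the $B$ rounds, the adversary has a strategy forcing ratio at least $\rho$. Each batch has finitely many assignments, so this strategy uses a bounded number $n_0$ of jobs. Since $(B-1)\alpha<1$, Lemma 1(b) applies for all large $n$. ∎

## 3 Competitive Analysis Results on 2 and 3 Identical Machines

**Theorem 2.** *Let $1\le k<n$.*

*(a) $R_2(n,k)=\frac32$ if $k\le n-3$, and $R_2(n,k)=1$ otherwise.*

*(b) $R_3(n,k)=\frac53$ if $n\ge2k+7$, and $R_3(n,k)=\frac32$ if $k+4\le n\le2k+2$.*

### 3.1 Lower Bound Result

Present $m$ unit jobs. If two share a machine, stop with ratio at least $2$. Otherwise a job of size $2$ forces ratio $\frac32$.

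For $m=3$, use also the batches $\{1,1,1\}$, $\{3,3,3\}$, $\{6\}$ of [8]. If two jobs of the first or second batch share a machine, stop with ratio at least $\frac74$. Otherwise the final ratio is $\frac{10}{6}$. Lemma 1(b) now gives the lower bounds.

### 3.2 Upper Bound Result

List scheduling gives $\frac32$ for $m=2$ and $\frac53$ for $m=3$. If $k\ge n-2$, the whole list is known when $J_2$ is placed, and the place of $J_1$ is immaterial. It remains to show $\beta_3(2)\le\frac32$.

Scale the first batch $A$ to have optimum $1$. In an optimal schedule, choose a machine whose largest job $p$ is smallest, with $p=0$ for an empty machine.

- If $p>\frac12$, move its other jobs to another machine.
- Otherwise divide its jobs into at most three parts of size at most $\frac12$, and give one part to each machine. To find the parts, start from single jobs and merge while possible. Four remaining parts would have total size above $1$.

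The makespan is now at most $\frac32$. Schedule the second batch by LPT, and let $T\ge1$ be the final optimum.

Suppose the $i$-th job of the second batch, of size $b$, ends after $\frac32T$. Just before, all loads exceed $\theta=\frac32T-b$. Hence $T/2\le\theta<T$ and $b>T/2$. The optimum puts these $i$ jobs on distinct machines, each with $A$-load at most $T-b$. In our schedule, at least $4-i$ machines have $A$-load above $\theta$.

**Case 1: $i=1$.** Then $p>\theta$, so four jobs exceed $T/2$, which is impossible.

**Case 2: $i=2$.** The total size of $A$ exceeds $2\theta$, yet it is at most $T+2(T-b)=2\theta$.

**Case 3: $i=3$.** Then $1\le T-b<T/2$, so $\theta>2$. But no $A$-load exceeds $\frac32$.

This proves Theorem 2. ∎

## 4 Competitive Analysis Results on $m$ Identical Machines ($P_m\,|\,LA_{n/2}\,|\,C_{max}$)

### 4.1 Lower Bound Result

**Theorem 3.** *If $m\ge137$ or $45$ divides $m$, then $\beta_m(2)\ge\frac{23}{15}$, and $R_m(n,k)\ge\frac{23}{15}$ for $n\ge k+3m$.*

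*Proof.* The first batch has $m$ jobs of size $5$ and $m$ jobs of size $3$, so its optimum is $8$. An algorithm with CR below $\frac{23}{15}$ must keep every load at most $12$.

The batch fits on $h_1=\lceil m/3\rceil+\lceil m/5\rceil$ machines with makespan $15$. The adversary can therefore add $m-h_1$ jobs of size $15$ and have optimum $15$. The algorithm needs a separate machine of load below $8$ for each of them. So at most $h_1$ machines may have load at least $8$.

Using the patterns $(5,5,5,3)$ and $(3,3,3,3,3,3)$, the batch also fits on $h_2=\lceil m/3\rceil+\lceil m/9\rceil$ machines with makespan $18$. Since $\frac{28}{18}>\frac{23}{15}$, the same argument shows that at most $h_2$ machines may have load at least $10$.

Give weight $2$ to each job of size $5$ and weight $1$ to each job of size $3$. Machines of load at most $7$, $9$ and $12$ have weight at most $2$, $3$ and $4$, respectively. Thus $3m\le2m+h_1+h_2$.

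However, $h_1+h_2\le(44m+136)/45<m$ for $m\ge137$, and $h_1+h_2=44m/45$ when $45$ divides $m$. This is a contradiction. The adversary uses at most $3m$ jobs, so Lemma 1(b) gives the second claim. ∎

### 4.2 A Semi-online Algorithm with Half Lookahead: $m$-$LA_{n/2}$

Let $n\le2k+2$, and let $A$ consist of the first $k+1$ jobs. Scale so that $C_{OPT}(A)=1$. Let $P\le m$ be the total size of $A$, and put $c=\frac58$.

The algorithm limits the number of machines above each load level. Decreasing load profiles of this kind are used in [7, 2], where large jobs can be held back or moved. Here every job must be placed for good, and we define the profile through actual schedules of $A$.

**Quotas.** For $c\le\theta<1+c$, let $Q(\theta)$ be the least $h$ with the following property. For some $T$ with $\max\{1,\theta\}\le T\le\theta/c$, there is a schedule of $A$ in which $h$ machines have load at most $T$ and the others have load at most $\theta-cT$. The value $h=m$ always qualifies. For $\theta\ge1+c$, put $Q(\theta)=0$.

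For a schedule of a subset of $A$, let $N(\theta)$ be the number of machines of load greater than $\theta$. The schedule is *safe* if $N(\theta)\le Q(\theta)$ for all $\theta\ge c$. A level $\theta\ge c$ is *tight* if equality holds.

Adding a job of size $q$ to a machine of load $a$ destroys safety exactly when $[a,a+q)$ contains a tight level. The job is *blocked* if this happens on every machine.

**Groupings.** A job is *small* if its size is at most $\frac4{15}$, and *large* otherwise. A *grouping* assigns the large jobs of $A$ so that each machine holds one of the following:

- at most one job;
- a *pair* of total size at most $\frac{16}{15}$;
- a *triple* of total size at most $1$.

An optimal schedule of $A$ yields a grouping.

The *piece* of a pair is its smaller job, and the piece of a triple is its largest job. Ties are broken arbitrarily, and other machines have no piece. The *core* of a machine is its load without the piece. Every piece has size in $(\frac4{15},\frac8{15}]$ and is no larger than its core. The core of a triple is at most $\frac23$.

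**Algorithm 1: $m$-$LA_{n/2}$**

1. Choose a grouping that minimizes the total size of the jobs in triples.
2. Choose an inclusion-minimal set $D$ of machines such that removing their pieces leaves a safe schedule. Remove these pieces.
3. Take each removed piece in hand in turn. While some nonempty machine has load smaller than the job in hand, exchange that machine's job with the job in hand. Then add the job in hand to any machine where safety is preserved.
4. Add the small jobs one at a time, preserving safety.
5. Assign the jobs of $A$ as planned in Steps 1–4. When $J_{k+2}$ arrives, all remaining jobs are visible. Assign them to the machines that LPT would choose.

A machine involved in an exchange has load below $\frac8{15}$, so it holds exactly one job. Its new load is below $c$, so safety is preserved. The exchanges terminate because the job in hand gets smaller.

### 4.3 Upper Bound Result

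**Theorem 4.** *For every $m$, we have $\beta_m(2)\le\frac{13}{8}$. Algorithm $m$-$LA_{n/2}$ is $\frac{13}{8}$-competitive whenever $n\le2k+2$.*

The proof consists of Lemmas 2–5, which hold for any first batch $A$. Lemma 2 shows that a safe schedule is enough. The other three show that Steps 2–4 can be carried out.

**Lemma 2.** *LPT extends a safe schedule of $A$ by any second batch with makespan at most $(1+c)T$, where $T$ is the optimum for both batches.*

*Proof.* The loads from $A$ are at most $1+c\le(1+c)T$. Suppose the $i$-th job placed by LPT, of size $b$, ends after $(1+c)T$. Just before, all loads exceed $\theta=(1+c)T-b$. The average load is at most $T$, so $cT\le\theta<T$ and $b>cT>T/2$.

At least $m-i+1$ machines have received no new job. Hence $N(\theta)\ge m-i+1$ in the schedule of $A$.

The optimum puts the first $i$ new jobs on distinct machines, whose $A$-loads are at most $T-b=\theta-cT$. Hence $Q(\theta)\le m-i$, contradicting safety. ∎

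**Lemma 3.** *Removing all pieces from the grouping of Step 1 leaves a safe schedule. Hence Step 2 is possible.*

*Proof.* Every core is at most $1$, so it suffices to consider $c\le\theta<1$. Take $T$ and a schedule witnessing $Q(\theta)=h$, and call its $h$ distinguished machines *wide*. Jobs larger than $\theta$ lie on distinct wide machines, since $2\theta>T$. This settles the claim if every core above $\theta$ is a single job.

Otherwise some triple has core above $\theta$. Then $\theta<\frac23$, $T<\frac{16}{15}$ and $\theta-cT<\frac1{24}$. So all large jobs lie on wide machines, at most three on each.

Let $\delta$ be the smallest size occurring in a triple. Give a job of size $p$ the weight

- $0$ if $p<\delta$;
- $1$ if $\delta\le p\le\theta$;
- $2$ if $p>\theta$ and $p+\delta\le\frac{16}{15}$;
- $3$ if $p>\theta$ and $p+\delta>\frac{16}{15}$.

Every wide machine has weight at most $3$. Indeed, it holds at most one job above $\theta$. A job of weight $3$ leaves no room for another job of positive weight. A job of weight $2$ leaves room for at most one, since $\frac58+\frac8{15}>\frac{16}{15}$.

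In the grouping, every machine with core above $\theta$ has weight at least $3$. This is clear for triples and for jobs of weight $3$. Suppose a job $p$ of weight $2$ has no partner of size at least $\delta$. Move the job of size $\delta$ from its triple to the machine of $p$, and put the former partner of $p$, if any, in its place. This gives a grouping with less total size in triples, contrary to Step 1.

Hence at most $h$ cores exceed $\theta$. ∎

**Lemma 4.** *Consider a safe schedule of a subset of $A$ with least load $l$. Suppose a job of size $q\le\min\{l,\frac8{15}\}$ is blocked. Then:*

*(a) every tight level $\theta<\frac{13}{8}$ satisfies $\theta N(\theta)\ge cP$;*

*(b) $q>\frac4{15}$;*

*(c) the machines of load above $\frac{16}{15}$ have total load greater than $cP$.*

*Proof.* Call a tight level $\theta$ *regular* if $\theta N(\theta)\ge cP$, and *irregular* otherwise. The level $\frac{13}{8}$ is irregular. Every irregular level is at least $l$, because $cm\ge cP$.

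**A chain of loads.** Fix an irregular level $\theta^*\le\frac{13}{8}$, and start at $a_0=l$. Given a machine load $a_i\le\theta^*$, stop if $[a_i,a_i+q)$ contains an irregular level $\theta\le\theta^*$.

Otherwise $a_i+q\le\theta^*$, and since the job is blocked, the interval contains a regular level $\theta_i$. Let $a_{i+1}$ be the least load above $\theta_i$. Then $a_{i+1}\le\theta^*$, for otherwise $N(\theta^*)=N(\theta_i)$ and $\theta^*$ would be regular.

The loads increase, so the chain stops at a load $a$ and an irregular level $\theta\le\theta^*$ with $a\le\theta<a+q$.

Fix any $z\ge q$, and put $d=\min\{a_{i+1}-a_i,z\}$. Then
$$\theta_i^2\le(a_i+d)^2\le(a_i+\tfrac23d)(a_i+\tfrac53d)\le(a_i+\tfrac23z)(a_{i+1}+\tfrac23z).$$
We use the logarithmic mean inequalities
$$\frac{2(v-u)}{u+v}\le\ln\frac vu\le\frac{v-u}{\sqrt{uv}}\qquad(0<u\le v).\tag{1}$$
The right one gives
$$\int_{a_i}^{a_{i+1}}N(y)\,dy\ \ge\ (a_{i+1}-a_i)\frac{cP}{\theta_i}\ \ge\ cP\ln\frac{a_{i+1}+2z/3}{a_i+2z/3}.$$
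The total load is $\int_0^\infty N(y)\,dy\le P$. Therefore
$$P\ \ge\ ml+cP\ln\frac{a+2z/3}{l+2z/3}+(\theta-a)N(\theta).\tag{2}$$

**Proof of (a).** Suppose $\theta^*<\frac{13}{8}$. Put $w=P/m$ and $x=N(\theta)/m<1$. Irregularity means $\theta x<cw$.

Since $\theta$ is tight, $w\le xT+(1-x)(\theta-cT)$ for some $T\in[\theta,\theta/c]$. The right side is affine in $T$, and the inequality fails at $T=\theta/c$. So it holds at $T=\theta$:
$$w\le x\theta+\tfrac38(1-x)\theta.\tag{3}$$
Comparing (3) with $w\ge x\theta+(1-x)l$ gives $l\le\frac38\theta$. Combining (3) with $\theta x<cw$ gives $\theta>\frac{13}{8}w$. By (3) again, $\theta(1+x)\ge\frac85w+\frac25\theta>\frac94w$. Hence
$$\theta\left(1+\tfrac{16}{17}x\right)>\tfrac94w-\tfrac{5}{136}w>\tfrac{11}{5}w.\tag{4}$$

We have $\theta-l<a\le\theta$ and $\theta+l/6\le\frac{17}{16}\theta$. The left inequality in (1) therefore yields
$$cw\ln\frac{a+2l/3}{\theta-l/3}+(\theta-a)x\ \ge\ \tfrac{16}{17}x(a-\theta+l)+(\theta-a)x\ \ge\ \tfrac{16}{17}xl.$$
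Insert this into (2) with $z=l$. Using (4) and $\theta-l/3\ge\frac78\theta$, and writing $y=l/\theta$, we obtain
$$1\ \ge\ \frac{11}{5}y+\frac58\ln\frac{21}{40y}.$$
The right side is least at $y=\frac{25}{88}$, where it equals $\frac58(1+\ln1.848)>1.008$. This contradiction proves (a).

**Proof of (b).** Take $\theta^*=\frac{13}{8}$. By (a), the chain ends with $\theta=\frac{13}{8}$, so $a>\frac{13}{8}-q$. Apply (2) with $z=q$, use $m\ge P$, and minimize over $l$:
$$1\ \ge\ l+c\ln\frac{13/8-q/3}{l+2q/3}\ \ge\ c-\frac{2q}{3}+c\ln\frac{13/8-q/3}{c}.$$
The last expression decreases in $q$ and exceeds $1.009$ at $q=\frac4{15}$. So $q>\frac4{15}$.

**Proof of (c).** In the same chain, $a>\frac{13}{8}-\frac8{15}>\frac{16}{15}$. Since $l\le1$, the chain made at least one step. Let $\theta_i$ be its last regular level. The machines above $\theta_i$ all have load at least $a$, and their total load exceeds $\theta_iN(\theta_i)\ge cP$. ∎

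**Lemma 5.** *No job to be added in Step 3 or Step 4 is blocked.*

*Proof.* If a job of size $q$ is blocked, every load exceeds $c-q$. For a small job, $c-q>q$, and Lemma 4(b) gives a contradiction. This settles Step 4.

Suppose the job in hand is blocked in Step 3, after its exchanges. No machine is empty, because $\frac8{15}<c$. So every load is at least the size of this job, and Lemma 4 applies. We will contradict its part (c).

Consider the schedule just after Step 2. For $d\in D$, let $r_d$ be the core and $q_d$ the size of the piece. By minimality of $D$, there is a tight level $\theta_d\in[r_d,r_d+q_d)$. Put
$$t=\min_{d\in D}\theta_d,\qquad\Theta=\max_{d\in D}\theta_d<\tfrac{16}{15},\qquad\tau=t/\Theta\le1.$$

In Step 3, loads never decrease and safety is preserved. So $t$ and $\Theta$ stay tight, and the sets of machines above them do not change. By Lemma 4(a), $tN(t)\ge cP$ and $\Theta N(\Theta)\ge cP$.

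Let $E$ be the total amount by which loads exceed $\Theta$ just after Step 2. No machine of $D$ is above $\Theta$, so
$$P\ge cP+E+\sum_{d\in D}(r_d+q_d).\tag{5}$$
At that time the machines above $t$ have total load at least $tN(t)+(\Theta-t)N(\Theta)+E$. Hence, summing over $d\in D$,
$$P\ge cP+(1-\tau)cP+E+\sum_{r_d>t}q_d+\sum_{r_d\le t}(r_d+q_d).\tag{6}$$

Average (5) and (6). Each $d\in D$ contributes at least $q_d+t/2$. This is immediate if $r_d>t$. Otherwise it follows from $r_d+q_d\ge\max\{2q_d,t\}$. Thus
$$E+\sum_{d\in D}\left(q_d+\frac t2\right)\le\frac{1+5\tau}{16}P.$$
Since $4q_d>\frac{16}{15}>\Theta$, we have
$$10\left(q_d+\tfrac t2\right)-(1+5\tau)(\Theta+q_d)=(9-5\tau)q_d-\Theta>0.$$
Together with $10E\ge(1+5\tau)E$, this gives
$$E+\sum_{d\in D}(\Theta+q_d)\le\tfrac58P.\tag{7}$$

Now consider the machines whose load exceeds $\frac{16}{15}$ when the job is blocked. Each was above $\Theta$ after Step 2, so it took part in no exchange. Its load was then at most $\frac{16}{15}$, so it has since received a job.

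The turn of $d\in D$ adds only one job, of size at most $q_d$. So there are at most $|D|$ such machines, and their total load is at most the left side of (7). This contradicts Lemma 4(c). ∎

By Lemmas 3 and 5, Steps 1–4 produce a safe schedule of $A$. Lemma 2 completes the proof of Theorem 4. ∎

**Corollary 4.1.** *For every $m\ge3$, we have $L_m(\alpha)\ge\frac53$ for $\alpha<\frac12$, and $L_m(\alpha)\le\frac{13}{8}$ for $\alpha\ge\frac12$.*

*Proof.* The upper bound is Theorem 4, and the lower bound for $m=3$ is in Theorem 2. For $m\ge4$, the adversary of [8] forces ratio $1+1/\sqrt2$ with three batches: $m$ jobs of size $1$, then $m$ jobs of size $1+\sqrt2$, then one job of size $2+2\sqrt2$. Apply Lemma 1(b). ∎

## 5 Competitive Analysis Results with Preemption ($P_m\,|\,pmtn,LA_k\,|\,C_{max}$)

A job may now be split into parts that run at disjoint times. All its time slots are fixed when it arrives. The optimum is the larger of the longest job and the average load [12].

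For $m,B\ge2$, define
$$\pi=\max\prod_{b=1}^{B}\left(1-\frac{m_b}{m}\right),\qquad\gamma_m(B)=\frac1{1-\pi}.$$
The maximum is over non-negative integers with $m_1+\dots+m_B=m$. It is attained when the $m_b$ differ by at most one.

**Theorem 5.** *Let $m,B\ge2$ and $(B-1)k+2m\le n\le B(k+1)$. The optimal preemptive CR with $k$-lookahead on lists of $n$ jobs is $\gamma_m(B)$, for both deterministic and randomized algorithms. In particular, it is $\gamma_m(\lceil1/\alpha\rceil)$ for $k=\lfloor\alpha n\rfloor$, $0<\alpha<1$, and all large $n$.*

The work-counting argument and the placement rule below are standard [3, 13, 6]. What we add is their evaluation under lookahead.

### 5.1 Lower Bound Result

Take a maximizing tuple and delete its zero entries, leaving $m_1,\dots,m_s$. Put $T_0=1$ and $T_b=T_{b-1}/(1-m_b/m)$. Batch $1$ has $m$ jobs of size $T_1$, and batch $b\ge2$ has $m_b$ jobs of size $T_b$. The first $b$ batches have total size $mT_b$ and optimum $T_b$. There are fewer than $2m$ jobs in all.

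Pad the list as in Lemma 1, and let $C_b$ be the last completion time among the first $b$ batches. These batches are scheduled before the algorithm can tell whether anything but padding follows. So a $\rho$-competitive algorithm has $\mathbb E[C_b]\le\rho(T_b+n\varepsilon)$.

After time $C_b$, at most $m_{b+1}+\dots+m_s$ batch jobs can run at once. Counting work gives $mT_s\le\sum_bm_bC_b$. Taking expectations and letting $\varepsilon\to0$,
$$mT_s\le\rho\sum_bm_bT_b=\rho m(T_s-T_0)=\rho mT_s(1-\pi).$$
Thus $\rho\ge\gamma_m(B)$.

### 5.2 An Optimal Algorithm and Upper Bound Result

Cut the list into at most $B$ blocks as in Lemma 1(a). Give job $J_j$ the deadline $D_j=\gamma_m(B)\,T$, where $T$ is the optimum for all jobs up to the end of its block. Deadlines are non-decreasing.

Machine $i$ is kept busy exactly on $[0,\lambda_i)$, with $\lambda_1\ge\dots\ge\lambda_m$. To place $J_j$, put $\lambda_0=D_j$. For $i=1,\dots,m$ in turn, fill $[\lambda_i,\lambda_{i-1})$ on machine $i$ from the left until the job is complete. Here the $\lambda_i$ are the values before $J_j$. These intervals are disjoint, and the order of the loads is preserved. We discard any work that does not fit, and show that this never happens.

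Let $U_i(j)$ be the work of $J_1,\dots,J_j$ that is not on the first $i$ machines. These machines receive $\min\{p_j,D_j-\lambda_i\}$ units of $J_j$. So for $i\ge1$,
$$U_i(j)=\max\{U_i(j-1),\ U_{i-1}(j-1)+p_j-D_j\}.$$
Suppose $U_m(n)>0$. Since $p_j\le D_j$ and $U_i(0)=0$, unrolling the recurrence gives indices $j_1<\dots<j_m$ with
$$\sum_{j<j_1}p_j+\sum_{i=1}^mp_{j_i}>\sum_{i=1}^mD_{j_i}.\tag{8}$$

Number the blocks containing these selected jobs $1,\dots,s$, where $s\le B$. Let block $b$ contain $m_b$ of them, and let $T_b$ be the optimum up to its end. Put $Z_0=\sum_{j<j_1}p_j$, and obtain $Z_b$ from $Z_{b-1}$ by adding the sizes of the selected jobs of block $b$. Then
$$m_bT_b\ge\frac{m_b}{m}Z_b\qquad\text{and}\qquad m_bT_b\ge Z_b-Z_{b-1}.$$

Let $\pi_b=\prod_{a\le b}(1-m_a/m)$, with $\pi_0=1$. Weighting the two bounds by $\pi_{b-1}$ and $1-\pi_{b-1}$ gives
$$m_bT_b\ge(1-\pi_b)Z_b-(1-\pi_{b-1})Z_{b-1}.$$
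Summing over $b$ and using $\pi_s\le\pi$, we get $\sum_iD_{j_i}\ge\gamma_m(B)(1-\pi_s)Z_s\ge Z_s$. This contradicts (8) and proves Theorem 5. ∎

**Observations**

- If $B$ divides $m$, then $\gamma_m(B)=1/(1-(1-1/B)^B)$. Seeing a $1/B$ fraction of a long list then gives the same CR as online scheduling on $B$ machines.
- If $B\ge m$, then $\gamma_m(B)$ is the online CR. So a fraction $\alpha<1/(m-1)$ gives no gain on long lists.
- For even $m$, half lookahead gives $\frac43$, which is also the optimal preemptive CR with a reordering buffer [4].

## 6 Concluding Remarks

On long lists, a lookahead of $\alpha n$ jobs is worth exactly as much as receiving the input in $\lceil1/\alpha\rceil$ batches. This determines the limiting CR on two and three machines, and on any number of machines with preemption. Without preemption, half the list suffices for a CR of $\frac{13}{8}$ on any number of machines. We have not determined the exact non-preemptive values for $m\ge4$.

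**Research Challenges**

- Where does $\sup_m\beta_m(2)$ lie in $[\frac{23}{15},\frac{13}{8}]$?
- What is the least $m$ with $\beta_m(2)>\frac32$? Our results place it between $4$ and $45$.
- Does every fixed $\alpha>0$ improve on the non-preemptive online CR once $m$ is large enough?

## References

1. S. Albers. On the influence of lookahead in competitive paging algorithms. *Algorithmica* 18, 1997.
2. S. Albers, M. Hellwig. On the value of job migration in online makespan minimization. arXiv:1111.0773.
3. B. Chen, A. van Vliet, G. J. Woeginger. An optimal algorithm for preemptive on-line scheduling. *Operations Research Letters* 18, 1995.
4. G. Dósa, L. Epstein. Preemptive online scheduling with reordering. *SIAM Journal on Discrete Mathematics* 25, 2011.
5. D. Dwibedy, R. Mohanty. Semi-online scheduling with lookahead. arXiv:2306.06003.
6. T. Ebenlendr, J. Sgall. Semi-online preemptive scheduling: one algorithm for all variants. *Theory of Computing Systems* 48, 2011.
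7. M. Englert, D. Özmen, M. Westermann. The power of reordering for online minimum makespan scheduling. *FOCS*, 2008.
8. U. Faigle, W. Kern, G. Turán. On the performance of on-line algorithms for partition problems. *Acta Cybernetica* 9, 1989.
9. Y. Feng, R. Niazadeh. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.
10. R. Fleischer, M. Wahl. On-line scheduling revisited. *Journal of Scheduling* 3, 2000.
11. R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 1966.
12. R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6, 1959.
13. J. Sgall. A lower bound for randomized on-line multiprocessor scheduling. *Information Processing Letters* 63, 1997.
14. J. Xiao, Z. Tan. Improved lower bounds for online parallel machine scheduling. arXiv:2611.32565.
15. G. Zhang, X. Cai, C. K. Wong. Scheduling two groups of jobs with incomplete information. *Journal of Systems Science and Systems Engineering* 12, 2003.
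16. F. Zheng, Y. Chen, M. Liu, Y. Xu. Semi-online scheduling on two identical parallel machines with initial lookahead information. *Asia-Pacific Journal of Operational Research*, 2023.
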